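# Lower bounds and limit laws for minimum distance estimation in transformation boundary regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neumeyer, Selk and Tillier proved consistency of a minimum distance estimator of the response transformation in regression with one-sided errors, and left its asymptotic distribution open. We study how far their theorem can be improved. We assume a scalar parameter, a continuously differentiable boundary, a smoothing bandwidth that is a fixed fraction of the window width, and an error density of order $|y|^{\alpha-1}$ at its endpoint. For Yeo-Johnson transformations, a boundary with positive and strictly increasing slope, and a strictly increasing design density, the best rate over all admissible bandwidth sequences is exactly $n^{-1/(\alpha+1)}$ when $\alpha>1$. This holds for each of the four proposed distances. With the Cramér-von Mises distance, the rate $n^{-1/2}$ is attainable in this example if and only if $\alpha\le1$. For equidistant design points the threshold moves to $\alpha\le2$. The bounds follow from limit theorems with explicit constants. These also show that rank-based windows give the rate $n^{-1/2}$ for $\alpha>1$, up to a logarithmic factor when $\alpha>2$.

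## 1 Introduction

A transformation of the response is often the first step of a regression analysis, and the error made in choosing it is passed on to every later step. The usual candidates are the power transformations of Box and Cox (1964) and their extension by Yeo and Johnson (2000). For nonparametric mean regression, Linton, Sperlich and Van Keilegom (2008) chose the transformation that makes residuals and covariates closest to independent. Under smoothness conditions their estimator is asymptotically normal with rate $n^{-1/2}$.

For one-sided errors, rates depend on the exponent $\alpha$ in $\mathbb P(\varepsilon>-t)\sim ct^\alpha$. See Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014) and Selk, Tillier and Marigliano (2020) for estimation of the boundary, and Reiß and Selk (2017) for its linear functionals. Drees, Neumeyer and Selk (2019) considered equidistant designs without a transformation. They gave conditions, including $\alpha<2$, under which estimating the boundary does not affect the residual empirical process. Neumeyer, Selk and Tillier (2018), henceforth NST, introduced the transformation model with one-sided errors. They combined the independence criterion with local maxima, proved consistency, and posed the asymptotic distribution as an open problem. We know of no published rate or limit law for their estimator.

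We show that the behaviour known from mean regression can fail for every choice of bandwidth, even when the boundary is a parabola. The table summarizes Theorem 4.3 for Yeo-Johnson transformations, the Cramér-von Mises distance, and a boundary with positive and strictly increasing slope.

| Design | $\alpha\le1$ | $1<\alpha\le2$ | $\alpha>2$ |
|---|---|---|---|
| strictly increasing density | $n^{-1/2}$ is attained | best rate $n^{-1/(\alpha+1)}$ | best rate $n^{-1/(\alpha+1)}$ |
| equidistant | $n^{-1/2}$ is attained | best rate $n^{-1/2}$ | exactly the rates slower than $n^{-1/2}(\log n)^{1/2-1/\alpha}$ |

The two rows have different causes. A criterion for independence ignores a constant bias of the boundary estimator, but the bias of a local maximum varies with the slope of the boundary and with the design density. No bandwidth makes both effects smaller than $n^{-1/(\alpha+1)}$. For equidistant points the second effect disappears, and the variance of the local maxima becomes the obstacle once $\alpha>2$. These lower bounds concern the estimator of NST and are not minimax bounds.

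The proofs do not need a limit law for the boundary estimator in the supremum norm. We describe each residual by a leave-one-out threshold, and observe that a small change of the transformation acts locally on the residuals as a dilation. Several tools are borrowed. The passage from the criterion to its minimizer follows Pakes and Pollard (1989). The leave-two-out covariance bound is of the kind used by Rogers and Wagner (1978). Variances of overlapping maxima were computed by Bücher and Segers (2018). The constancy of the stochastic bias in equidistant designs was used by Drees et al. (2019).

Sections 2 and 3 set out the model and the estimator. Section 4 contains the limit theorems and the lower bounds, and section 5 applies the theorems to the models simulated by NST. The limit theorems are proved in the appendix.

## 2 Model

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$\Lambda_{\vartheta_0}(Y_i)=h(X_i)+\varepsilon_i .$$

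**(A1)** The errors are iid and independent of the covariates. Their cdf $F$ has a density $f$ that vanishes on $[0,\infty)$ and is continuous and positive on $(-\infty,0)$. For some $c,\alpha>0$ we have $f(y)/|y|^{\alpha-1}\to c\alpha$ as $y\uparrow0$.

**(A2)** The boundary $h$ is continuously differentiable on $[0,1]$ and not constant.

**(A3)** $\Theta$ is a compact interval with $\vartheta_0$ in its interior. Each $\Lambda_\vartheta$ is a bijection of $\mathbb R$ with derivative $\Lambda'_\vartheta>0$. The functions $\Lambda_\vartheta(y)$ and $\partial_\vartheta^j\Lambda_\vartheta'(y)$, $j=0,1,2$, are continuous in $(\vartheta,y)$.

Put $H_\vartheta=\Lambda_\vartheta\circ\Lambda_{\vartheta_0}^{-1}$ and $g=\partial_\vartheta H'_\vartheta|_{\vartheta=\vartheta_0}$.

**Example 2.1.** The Yeo-Johnson family, with $\Theta=[0,2]$, is defined by $\Lambda_\vartheta(0)=0$ and $\Lambda'_\vartheta(y)=(1+|y|)^{(\vartheta-1)\operatorname{sgn}y}$. It satisfies (A3) for $\vartheta_0\in(0,2)$. Here $g(\Lambda_{\vartheta_0}(y))=\operatorname{sgn}(y)\log(1+|y|)$, so $g$ is strictly increasing, and $H_\vartheta'=e^{(\vartheta-\vartheta_0)g}$.

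### 2.1 The random design case

The covariates are iid copies of a variable $X$ with cdf $F_X$, whose density $f_X$ is continuous and positive on its support $[0,1]$. We renumber the observations so that $X_1<\dots<X_n$. This preserves (A1).

### 2.2 The fixed design case

The points $0=X_0<X_1<\dots<X_n<X_{n+1}=1$ are deterministic and depend on $n$. For some $F_X$ as above,
$$\max_i|F_X(X_i)-F_X(X_{i-1})-1/n|=o(1/n).$$
Again $X$ denotes a variable with cdf $F_X$. The *equidistant* design is $X_i=i/(n+1)$. Unless a design is specified, the results cover both the random and the fixed case.

## 3 Estimating the transformation

Give observation $i$ a position $\xi_i$. The choice of NST is $\xi_i=X_i$, which we call *metric windows*. We also consider *rank windows*, $\xi_i=i/(n+1)$. The two coincide for the equidistant design. The residuals from the smoothed local maxima are
$$e_i(\vartheta)=\Lambda_\vartheta(Y_i)-\sum_l w_{il}\max\{\Lambda_\vartheta(Y_j):|\xi_j-\xi_l|\le b_n\}.$$
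The weights $w_{il}$ are proportional to $K((\xi_i-\xi_l)/(ab_n))$ and sum to one over $l$. The value $a=0$ means $w_{ii}=1$, that is, no smoothing.

**(A4)** The bandwidths are deterministic, $b_n\to0$ and $nb_n/\log n\to\infty$. The ratio $a\in[0,1]$ is fixed. The kernel $K$ is a continuous symmetric density supported on $[-1,1]$, with $K(0)>0$.

The condition on $b_n$ is that of NST, whose simulations use $a=1/2$ and $a=1/20$. Let $\hat F_X$ be the empirical cdf of the covariates, and set
$$G_n(\vartheta)(y,s)=\frac1n\sum_{i=1}^n I\{e_i(\vartheta)\le y\}D_i(s),\qquad D_i(s)=I\{X_i\le s\}-\hat F_X(s).$$
Since $a\le1$, all residuals are nonpositive, and $G_n(\vartheta)$ vanishes for $y\ge0$. Fix $L>0$. The four distances of NST, with unit weight on $[-L,0]\times[0,1]$, are
$$\sup_{y,s}|\Gamma|,\qquad \Big(\iint\Gamma^2\,dy\,ds\Big)^{1/2},\qquad \sup_s\Big(\int\Gamma^2dy\Big)^{1/2},\qquad \sup_y\Big(\int\Gamma^2ds\Big)^{1/2}.$$
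The second is the Cramér-von Mises distance, written $\|\cdot\|_2$, with inner product $\langle\cdot,\cdot\rangle$. Given one of these distances $\|\cdot\|$, the estimator $\hat\vartheta$ is any measurable minimizer of $\|G_n(\vartheta)\|$ over $\Theta$.

## 4 Main results

Let $q(x,y)=\int_0^1g(h(x)+uy)\,du$. The limit of $G_n(\vartheta)$ and its derivative at $\vartheta_0$ are
$$\begin{aligned}
G(\vartheta)(y,s)&=\operatorname{Cov}\big(F\big(H_\vartheta^{-1}(y+H_\vartheta(h(X)))-h(X)\big),\,I\{X\le s\}\big),\\
\dot G(y,s)&=|y|f(y)\operatorname{Cov}\big(q(X,y),\,I\{X\le s\}\big).
\end{aligned}$$
We need global and local identifiability.

**(B1)** $G(\vartheta)\not\equiv0$ on $[-L,0]\times[0,1]$ for every $\vartheta\ne\vartheta_0$.

**(B2)** $J=\|\dot G\|_2^2>0$.

The limit theorems involve the following quantities.

- The scales of the error of a local maximum are
$$\sigma_n=(nb_n)^{-1/\alpha},\qquad r_n=b_n+\sigma_n.$$
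Since $b_n\sigma_n^\alpha=1/n$, we always have $r_n\ge n^{-1/(\alpha+1)}$.

- The influence of the errors is described by
$$\psi(x,e)=-J^{-1}\iint\dot G(y,s)\,(I\{e\le y\}-F(y))\,(I\{x\le s\}-F_X(s))\,dy\,ds .$$
Put $v_0=\mathbb E\psi(X,\varepsilon)^2$. This is positive, because $\partial_x\partial_e\psi=-\dot G(e,x)/J$ for $-L<e<0$.

- The influence of the boundary estimator is described by
$$\ell(x)=-J^{-1}\iint\dot G(y,s)f(y)\,(I\{x\le s\}-F_X(s))\,dy\,ds .$$
Put $v_1=\gamma\,\mathbb E\ell(X)^2$, where
$$\gamma=2\int_0^2\!\int_0^\infty\!\!\int_0^\infty e^{-2c(s^\alpha+t^\alpha)}\big(e^{cu\min(s,t)^\alpha}-1\big)\,ds\,dt\,du\in(0,\infty).$$

- For $0\le\lambda<1$ let $m_\lambda(x)$ be the mean of the distribution with cdf
$$z\mapsto\exp\Big\{-\frac{cf_X(x)}{(1-\lambda)^\alpha}\int_{-1}^1(\lambda|h'(x)|u-z)_+^\alpha\,du\Big\},\tag{4.1}$$
and let $m_1=|h'|$. In particular, $m_0$ is a negative multiple of $f_X^{-1/\alpha}$. By dominated convergence, $m_\lambda(x)$ is continuous on $[0,1]^2$. Put
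$$B_\lambda(y,s)=f(y)\operatorname{Cov}(m_\lambda(X),I\{X\le s\}),\qquad \mu_\lambda=-\langle B_\lambda,\dot G\rangle/J .$$

For the Yeo-Johnson family, (B1), (B2) and $v_1>0$ hold automatically. Indeed, for $\vartheta\neq\vartheta_0$ the function $H'_\vartheta$ is strictly monotone. Differentiation shows that $z\mapsto H_\vartheta^{-1}(y+H_\vartheta(z))-z$ is then strictly monotone for $y<0$, which gives (B1). Both $q(x,y)$ and $Q(x)=\int_{-L}^0|y|f(y)^2q(x,y)\,dy$ are strictly increasing functions of $h(x)$. This gives (B2) and shows that $\ell'(x)=J^{-1}\operatorname{Cov}(Q(X),I\{X\le x\})$ is not identically zero.

**Theorem 4.1.** *Assume (A1)–(A4), (B1) and (B2), and use metric windows.*

**(i)** *Let $\alpha<1$, and let $nr_n^\kappa\to0$ for some $\kappa<\min(2,2\alpha+1)$. For the Cramér-von Mises distance,*
$$\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,v_0).$$

**(ii)** *Let $\alpha\ge1$ and $b_n/r_n\to\lambda\in[0,1]$. For the Cramér-von Mises distance,*
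$$\hat\vartheta-\vartheta_0=\frac1n\sum_{i=1}^n\psi(X_i,\varepsilon_i)+r_n\mu_\lambda+o_P(r_n).$$

**(iii)** *Let $\alpha>1$ and $b_n/r_n\to\lambda\in[0,1]$. For any of the four distances, let $U_\lambda$ be the set of minimizers of $u\mapsto\|B_\lambda+u\dot G\|$. Then*
$$\operatorname{dist}\big((\hat\vartheta-\vartheta_0)/r_n,\,U_\lambda\big)=o_P(1).$$

If $\alpha=1$ and $\sqrt n\,b_n\to d\in(0,\infty)$, part (ii) shows that $\sqrt n(\hat\vartheta-\vartheta_0)$ has the limit $N((d+1/d)\mu_\lambda,v_0)$, with $\lambda=d^2/(1+d^2)$. If $\sqrt n\,r_n\to\infty$, which is always so for $\alpha>1$, then $(\hat\vartheta-\vartheta_0)/r_n$ converges in probability to $\mu_\lambda$. For the equidistant design $\mu_0=0$, and the next theorem gives finer information.

**Theorem 4.2.** *Assume (A1)–(A4), (B1), (B2), $v_1>0$, $\alpha>1$ and $b_n=o(\sigma_n)$. Use rank windows and the Cramér-von Mises distance, and put*
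$$\tau_n^2=\frac{v_0}n+v_1b_n\sigma_n^2=\frac{v_0+v_1(nb_n)^{1-2/\alpha}}n .$$

**(i)** *For every sequence $\delta_n\to0$ we have $\mathbb P(|\hat\vartheta-\vartheta_0|\le\delta_n\tau_n)\to0$.*

**(ii)** *If $b_n=o(\tau_n)$, then $(\hat\vartheta-\vartheta_0)/\tau_n\xrightarrow{d}N(0,1)$.*

**(iii)** *The same limit holds if the design is equidistant, $h'$ is Lipschitz, $f$ is monotone near zero, and $b_n^2\sigma_n^{-1}\log n=o(\tau_n)$.*

None of the limits depends on $K$ or $a$. In these regimes, smoothing the local maxima has no first-order effect.

We now turn to the lower bounds. Call a positive sequence $\rho_n$ *attainable* if $\hat\vartheta-\vartheta_0=O_P(\rho_n)$ for some bandwidth sequence satisfying (A4). The bandwidths may depend on the true model.

**Theorem 4.3.** *Assume (A1)–(A4) for the Yeo-Johnson family, use metric windows, and let $h'$ be positive and strictly increasing.*

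**(i)** *Let $f_X$ be strictly increasing and $\alpha>1$. For each of the four distances there are constants $0<c_1<c_2$ such that, for every bandwidth sequence,*
$$\mathbb P(c_1r_n\le\vartheta_0-\hat\vartheta\le c_2r_n)\to1 .$$
*Hence $\rho_n$ is attainable if and only if $\liminf n^{1/(\alpha+1)}\rho_n>0$.*

**(ii)** *Take the equidistant design and the Cramér-von Mises distance. For $1<\alpha\le2$, the sequence $\rho_n$ is attainable if and only if $\liminf\sqrt n\,\rho_n>0$. For $\alpha>2$ it is attainable if and only if*
$$\sqrt n\,\rho_n/(\log n)^{1/2-1/\alpha}\to\infty .$$

**(iii)** *For $\alpha\le1$ and the Cramér-von Mises distance, $n^{-1/2}$ is attainable under every design of section 2.*

**Proof.** Theorems 4.1 and 4.2 also hold along subsequences, and every subsequence has a further one along which $b_n/r_n$ converges.

(i) By convexity, $\int_{-1}^1(pu-z)_+^\alpha du$ is nondecreasing in $p\ge0$. For two different values of $p$ the inequality is strict when $z$ is near zero. Thus (4.1) shows that $m_\lambda$ increases strictly with $|h'|$ when $\lambda>0$, and with $f_X$ when $\lambda<1$. Under our assumptions $m_\lambda(x)$ is therefore strictly increasing in $x$ for every $\lambda$. So is $q(x,y)$.

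For a continuous and strictly increasing function $m$,
$$\operatorname{Cov}(m(X),I\{X\le s\})=-F_X(s)(1-F_X(s))\big\{\mathbb E[m(X)\mid X>s]-\mathbb E[m(X)\mid X\le s]\big\},$$
and the term in braces extends to a positive continuous function on $[0,1]$. Hence $B_\lambda$ and $\dot G$ are both negative on $[-L,0)\times(0,1)$, and $|\dot G|\le C|B_\lambda|$ for some $C$. Since $\alpha>1$, both are continuous on the closed rectangle and vanish on the rest of it.

For $u\ge0$ we have $|B_\lambda+u\dot G|\ge|B_\lambda|$. For $-1/C<u<0$ we have $|B_\lambda+u\dot G|\le|B_\lambda|$, strictly wherever $B_\lambda\ne0$. As all suprema are attained, each of the four distances strictly decreases. Thus $U_\lambda\subset(-\infty,0)$.

The map $(\lambda,u)\mapsto\|B_\lambda+u\dot G\|$ is continuous and tends to infinity with $|u|$, uniformly in $\lambda$. So $\bigcup_\lambda U_\lambda$ is a compact subset of $(-\infty,0)$, and Theorem 4.1(iii) gives the first claim. The second follows because $r_n\ge n^{-1/(\alpha+1)}$, with equality of orders at $b_n=n^{-1/(\alpha+1)}$.

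(ii) For sufficiency apply Theorem 4.2(ii). Take $b_n=n^{-2/3}$ if $\alpha\le2$, and
$$nb_n=\min\{(\sqrt n\rho_n)^{2\alpha/(\alpha-2)},(\log n)^2\}$$
if $\alpha>2$.

For necessity, suppose the condition fails. Then there is a subsequence along which $\rho_n=o(n^{-1/2})$ if $\alpha\le2$, or $\rho_n=O(n^{-1/2}(\log n)^{1/2-1/\alpha})$ if $\alpha>2$. For any bandwidths satisfying (A4), this gives $\rho_n=o(\tau_n)$ and $\rho_n=o(r_n)$. We may assume $b_n/r_n\to\lambda$. If $\lambda>0$, then $m_\lambda$ is still strictly increasing, so the error has exact order $r_n$ as in (i). If $\lambda=0$, Theorem 4.2(i) applies. In neither case is the error $O_P(\rho_n)$.

(iii) Take $b_n=n^{-1/(\alpha+1)}$ in Theorem 4.1(i) or (ii). ∎

**Remark 4.4.** The models in Theorem 4.3(i) satisfy the assumptions of NST's consistency theorem. Since $\alpha$ is arbitrary, no polynomial rate can be added to that theorem, even with the best bandwidth for each model. The loss is due to the metric windows. In the same models, rank windows with $nb_n=(\log n)^2$ and the Cramér-von Mises distance give the rate $n^{-1/2}(\log n)^{(1-2/\alpha)_+}$, by Theorem 4.2(ii).

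## 5 Examples

NST simulate Yeo-Johnson models with smooth boundaries, equidistant design and $b_n=n^{-1/3}$. We consider these models with $\vartheta_0\in(0,2)$ and the Cramér-von Mises estimator of section 3.

For their Weibull errors, $\alpha=3$. Then $\tau_n^2\sim v_1n^{-7/9}$ and $b_n^2/\sigma_n=n^{-4/9}$, so Theorem 4.2(iii) gives
$$n^{7/18}(\hat\vartheta-\vartheta_0)\xrightarrow{d}N(0,v_1).$$
With the same errors in the setting of Theorem 4.3(i), no bandwidth does better than $n^{-1/4}$.

For their exponential errors, $\alpha=1$ and $\lambda=1$. Theorem 4.1(ii) gives
$$n^{1/3}(\hat\vartheta-\vartheta_0)\xrightarrow{P}\mu_1 .$$
For their boundary $h(x)=10(x-\frac12)^2$, both $|h'(x)|$ and $q(x,y)$ increase strictly with $|x-\frac12|$. Hence $B_1$ and $\dot G$ are positive for $0<s<\frac12$ and negative for $\frac12<s<1$, so $\mu_1<0$. This agrees in sign with the means $0.338$, $0.745$ and $1.210$ that NST report for $\vartheta_0=0.5$, $1$ and $1.5$ at $n=100$, $a=1/2$. The comparison is only qualitative, since their simulations use an untruncated weight and a larger parameter interval.

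## A Proofs of asymptotic results

We write $b,\sigma,r,\tau$ without the index $n$, and put $h_i=h(X_i)$, $e_i=e_i(\vartheta_0)$ and $\eta=\vartheta-\vartheta_0$. Constants $C$ may change from line to line.

### A.1 A leave-one-out representation

For every $\epsilon>0$, uniformly over intervals $\mathcal I\subset[0,1]$ of length at least $\epsilon b$,
$$\#\{i:X_i\in\mathcal I\}=(1+o(1))\,n\int_{\mathcal I}f_X .\tag{A.1}$$
For fixed designs this is immediate. For random designs it holds almost surely, by Chernoff's bound on a grid, (A4) and the Borel-Cantelli lemma. We condition on a design sequence satisfying (A.1). The unconditional statements follow by dominated convergence. For both kinds of windows, $|\xi_i-\xi_j|\le2b$ implies $|h_i-h_j|\le Cb$.

For $|\xi_l-\xi_i|\le b$ define
$$V_{il}=\max\big(\{-1\}\cup\{\varepsilon_j+h_j-h_i:\ j\ne i,\ |\xi_j-\xi_l|\le b\}\big),$$
and put
$$M_i=\sum_lw_{il}V_{il},\qquad R_i=b+\max_l|V_{il}| .$$
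Partition $[0,1]$ into cells of length between $b/3$ and $b/2$. Every window contains a cell, every cell contains at least $nb/C$ positions, and only boundedly many cells lie within $2b$ of $\xi_i$. Also $-1\le V_{il}\le Cb$. Hence $\mathbb P(R_i>Cb+t)\le C\exp(-nbt^\alpha/C)$ for $t>0$, which gives
$$\max_i\mathbb ER_i^p\le C_pr^p\quad(p>0),\qquad \max_iR_i=o_P(1).\tag{A.2}$$
A superscript $(j)$ indicates that observation $j$ is also omitted from the maxima. The moment bound holds for $R_i^{(j)}$ as well.

If each $Z_i$ is a function of the errors with $|\xi_j-\xi_i|\le2b$, then terms more than $4b$ apart are independent. Thus
$$\operatorname{Var}\Big(\frac1n\sum_iZ_i\Big)\le Cb\max_i\mathbb EZ_i^2 .\tag{A.3}$$

Since $a\le1$, every window with $w_{il}>0$ contains observation $i$. With probability tending to one no $V_{il}$ equals $-1$, and then
$$e_i(\vartheta)=\sum_lw_{il}\min\{0,\ H_\vartheta(h_i+\varepsilon_i)-H_\vartheta(h_i+V_{il})\}\tag{A.4}$$
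for all $i$ and $\vartheta$. We may therefore take (A.4) as the definition of the residuals.

By (A.2), $e_i(\vartheta)=H_\vartheta(h_i+\varepsilon_i)-H_\vartheta(h_i)+o_P(1)$ uniformly in $i$ and $\vartheta$. Chebyshev's inequality then gives convergence of the joint empirical cdf of residuals and covariates at each $(\vartheta,y,s)$. Monotonicity in $(y,s)$ and joint continuity of $H_\vartheta(z)$ make the convergence uniform. So $G_n\to G$ uniformly in probability, and (B1) gives $\hat\vartheta-\vartheta_0=o_P(1)$. For metric windows this is Theorem 4.1 of NST.

The function $t\mapsto\sum_lw_{il}\min(0,t-V_{il})$ is concave, and strictly increasing where it is negative. It is at most $t-M_i$, with equality for $t\le-R_i$. Let $T_i$ be its inverse on $(-\infty,0)$. Then $T_i$ is convex and does not depend on $\varepsilon_i$. For $y<0$,
$$\begin{gathered}
\{e_i\le y\}=\{\varepsilon_i\le T_i(y)\},\qquad T_i(y)=y+M_i\ \text{ if }y\le-2R_i,\\
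y+M_i\le T_i(y)\le R_i,\qquad |y|T_i'(y)\le T_i(0-)-T_i(y)\le|y|+2R_i .
\end{gathered}\tag{A.5}$$
In particular $|T_i(y)-y|\le3R_i$.

### A.2 Expansion of the criterion

Define
$$\hat F_n(y,s)=\frac1n\sum_iI\{e_i\le y,\,X_i\le s\},\qquad S_n(y,s)=\frac1n\sum_i(I\{\varepsilon_i\le y\}-F(y))I\{X_i\le s\}.$$
We treat three cases together.

| Case | Setting | $\rho$ | $\bar F_n(y,s)$ | $A_n(s)$ |
|---|---|---|---|---|
| (a) | Theorem 4.1(i) | $n^{-1/2}$ | $F(y)\hat F_X(s)$ | $0$ |
| (b) | Theorem 4.1(ii), (iii) | $r$ | $F(y)\hat F_X(s)$ | $n^{-1}\sum_iM_iI\{X_i\le s\}$ |
| (c) | Theorem 4.2 | $\tau$ | $\mathbb E\hat F_n(y,s)$ | $n^{-1}\sum_i(M_i-\mathbb EM_i)I\{X_i\le s\}$ |

In each case $n^{-1/2}=O(\rho)$.

**Lemma A.1.** *On $[-2L,0)\times[0,1]$ write $\hat F_n=\bar F_n+S_n+f(y)A_n(s)+W_n$. Then*
$$\sup_s\mathbb EA_n(s)^2=O(\rho^2),\qquad \sup_s\mathbb E\int_{-2L}^0W_n(y,s)^2dy=o(\rho^2).$$
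*Moreover, $\bar F_n$ is locally Lipschitz in $y$, and $y\,\partial_y\bar F_n(y,s)\to yf(y)F_X(s)$ in the essential supremum norm. In case (b) with $\alpha>1$ we also have $\sup|A_n|=O_P(r)$ and $\sup|W_n|=o_P(r)$.*

**Proof.** The bounds on $A_n$ follow from (A.2) and (A.3). Put
$$\zeta_i=I\{\varepsilon_i\le T_i(y)\}-F(T_i(y))-I\{\varepsilon_i\le y\}+F(y).$$
Given all errors except $\varepsilon_i$, both $\zeta_i$ and $\zeta_i^{(j)}$ have mean zero. Thus $\mathbb E\zeta_i^2\le\mathbb E|F(T_i(y))-F(y)|=o(1)$ uniformly, and for $i\ne j$,
$$\mathbb E\zeta_i\zeta_j=\mathbb E(\zeta_i-\zeta_i^{(j)})(\zeta_j-\zeta_j^{(i)}).$$
The product on the right is bounded. It vanishes unless $|\xi_i-\xi_j|\le2b$, $\varepsilon_j\ge-CR_i^{(j)}$ and $\varepsilon_i\ge-CR_j^{(i)}$. Given the remaining errors, these two events are independent. By (A1) and (A.2) their joint probability is at most $Cr^{2\alpha}$. Hence, in all three cases and uniformly in $(y,s)$,
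$$\mathbb E\Big(\frac1n\sum_i\zeta_iI\{X_i\le s\}\Big)^2\le o(1/n)+Cbr^{2\alpha}=o(\rho^2).$$

In case (a), the rest of $W_n$ is the average of the terms $\{F(T_i(y))-F(y)\}I\{X_i\le s\}$. By (A.5) each is bounded by $CR_i(R_i+|y|)^{\alpha-1}$. The integral of its square is at most $CR_i^\kappa$, whose expectation is $o(1/n)$.

In cases (b) and (c) put $\chi_i(y)=F(T_i(y))-F(y)-f(y)M_i$. Now $f$ is uniformly continuous on bounded subsets of $(-\infty,0)$. By (A.5) there is a bounded function $\omega$ with $\omega(0+)=0$ such that $|\chi_i(y)|\le R_i\omega(R_i)$ for $y\le-2R_i$. On $(-2R_i,0)$ the same bound holds if $\alpha>1$, because $f(0-)=0$. If $\alpha=1$, then $|\chi_i|\le CR_i$ there. Thus $\mathbb E\int\chi_i^2\,dy=o(r^2)$ uniformly in $i$, which settles (b). In case (c) the $\chi_i$ are centred, and (A.3) gives the bound $o(b\sigma^2)=o(\tau^2)$.

The claim about $\partial_y\bar F_n$ needs proof only in case (c). There $y\,\partial_yF(T_i(y))$ equals $yf(y+M_i)$ for $y<-2R_i$, and is $O(R_i)$ otherwise by (A.5). Take expectations and use (A.2).

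Finally consider case (b) with $\alpha>1$. Let $t=r^{(1+1/\alpha)/2}$, so that $r=o(t)$ and $t^\alpha=o(r)$. Call $i$ *ordinary* if $\varepsilon_i\le-t$ and $R_i\le t/2$. By (A.2) with large $p$, the expected proportion of other indices is $o(r)$.

Condition on all the variables $\max(\varepsilon_j,-t)$. Since $b=o(t)$, they determine the ordinary indices and the corresponding $M_i$. For those indices the residuals $e_i=\varepsilon_i-M_i$ are conditionally independent, with cdfs $F(y+M_i)+O(t^\alpha)$. Apply Hoeffding's inequality to each of the at most $n$ partial sums, at $n$ quantiles of its mean function, and use monotonicity in $y$. Uniformly in $(y,s)$ this gives
$$\hat F_n(y,s)=\frac1n\sum_iF(y+M_i)I\{X_i\le s\}+O_P\big(\sqrt{\log n/n}\big)+o_P(r).$$
We have $\sqrt{\log n/n}=o(r)$ and $\sup|S_n|=O_P(n^{-1/2})$. Expanding $F(y+M_i)$ completes the proof. ∎

**Lemma A.2.** *In cases (a)–(c), for every sequence $\delta_n\to0$,*
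$$\sup_{|\eta|\le\delta_n}\frac{\|G_n(\vartheta_0+\eta)-G_n(\vartheta_0)-\eta\dot G\|_2}{|\eta|+\rho}=o_P(1).$$
*In case (b) with $\alpha>1$ this also holds in the supremum norm.*

**Proof.** In the norm concerned, and uniformly in $|t|\le C\delta_n$,
$$\hat F_n((1+t)y,s)-\hat F_n(y,s)=t\,yf(y)F_X(s)+o_P(|t|+\rho).\tag{A.6}$$
To see this, use Lemma A.1. The term $\bar F_n$ gives the main term, since $yf(y)$ is uniformly continuous on $[-2L,0)$. The sequential empirical process $\sqrt nS_n$ is asymptotically uniformly equicontinuous (Bickel and Wichura, 1971), so it contributes $o_P(n^{-1/2})$. The term $fA_n$ occurs only for $\alpha\ge1$, where $f((1+t)y)-f(y)\to0$ uniformly. The term $W_n$ is negligible after a change of variable. As the bounds are uniform in $s$, (A.6) remains true when $s$ is replaced by a fixed $s'$ or by $\min(s,s')$.

Next, $H'_\vartheta=1+\eta g+O(\eta^2)$ on compact sets. Write each nonzero term in (A.4) as an integral of $H_\vartheta'$. All terms have the same sign, and $|e_i-\varepsilon_i|\le R_i$. Hence, uniformly over the indices with $e_i\ge-2L$,
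$$e_i(\vartheta)=e_i\{1+\eta q(X_i,e_i)+o_P(|\eta|)\}.$$
The other indices all have $e_i(\vartheta)<-L$ with probability tending to one.

Given $\epsilon>0$, partition $[0,1]\times[-L,0)$ by a finite grid such that $q$ is within $\epsilon$ of a constant $q_*$ on each cell. With probability tending to one, whenever $(X_i,y)$ lies in such a cell,
$$I\{e_i\le y(1-\eta q_*+2\epsilon|\eta|)\}\le I\{e_i(\vartheta)\le y\}\le I\{e_i\le y(1-\eta q_*-2\epsilon|\eta|)\}.$$
Indeed, the three indicators agree unless $|e_i-y|\le C|\eta|$, and in that case $q(X_i,e_i)=q(X_i,y)+o(1)$. Sum over $i$ and apply (A.6) on each cell. Since $\epsilon$ is arbitrary,
$$\frac1n\sum_iI\{e_i(\vartheta)\le y,X_i\le s\}-\hat F_n(y,s)=-\eta\,yf(y)\int_0^sq(x,y)\,dF_X(x)+o_P(|\eta|+\rho).$$
Subtracting $\hat F_X(s)$ times the same expansion at $s=1$ proves the lemma. ∎

Suppose that $\|G_n(\vartheta_0)\|=O_P(\rho)$. Consistency, Lemma A.2 and $\|G_n(\hat\vartheta)\|\le\|G_n(\vartheta_0)\|$ then give $\hat\vartheta-\vartheta_0=O_P(\rho)$. It follows that $\hat\vartheta-\vartheta_0$ minimizes $\eta\mapsto\|G_n(\vartheta_0)+\eta\dot G\|$ up to $o_P(\rho)$. For the Cramér-von Mises distance this means
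$$\hat\vartheta-\vartheta_0=-J^{-1}\langle G_n(\vartheta_0),\dot G\rangle+o_P(\rho).\tag{A.7}$$
The contribution of $S_n$ to the right-hand side is $n^{-1}\sum_i\psi(X_i,\varepsilon_i)+o_P(n^{-1/2})$.

### A.3 Proof of Theorem 4.1

In cases (a) and (b), the term $\bar F_n$ cancels in $G_n(\vartheta_0)=\hat F_n(y,s)-\hat F_n(y,1)\hat F_X(s)$. Part (i) therefore follows from Lemma A.1, (A.7) and Lindeberg's theorem.

For (ii) and (iii) we find the limit of $A_n/r$. Consider indices with $3b\le X_i\le1-3b$, $X_i\to x$ and $|X_l-X_i|\le b$. For fixed $z$ and large $n$,
$$\mathbb P(V_{il}+h_i-h_l\le rz)=\prod_{j\ne i:\ |X_j-X_l|\le b}F\big(rz-h'(x)(X_j-X_l)+o(b)\big).$$
We have $-\log F(-t)\sim ct^\alpha$ as $t\downarrow0$, and $nbr^\alpha=(r/\sigma)^\alpha$. By (A.1), the product converges to (4.1) if $\lambda<1$. If $\lambda=1$, it tends to zero for $z<|h'(x)|$ and to one for $z>|h'(x)|$. The means converge as well, by (A.2).

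Symmetry of $K$ and (A.1) give $\sum_lw_{il}(h_l-h_i)=o(b)$. Thus $\mathbb EM_i=r\{m_\lambda(X_i)+o(1)\}$ uniformly over $3b\le X_i\le1-3b$. The remaining indices contribute $O(br)$ to $\mathbb EA_n(s)$, and $\operatorname{Var}A_n(s)=O(br^2)$ by (A.3). Therefore
$$A_n(s)/r\xrightarrow{P}\int_0^sm_\lambda\,dF_X .$$
The convergence is uniform in $s$, by the Cauchy-Schwarz inequality and $n^{-1}\sum_iM_i^2=O_P(r^2)$. Lemma A.1 now yields
$$G_n(\vartheta_0)(y,s)=S_n(y,s)-S_n(y,1)\hat F_X(s)+rB_\lambda(y,s)+o_P(r)$$
in $\|\cdot\|_2$, and (A.7) gives (ii).

For $\alpha>1$ the expansion holds in the supremum norm and $S_n$ is negligible. By Lemma A.2, $\|G_n(\vartheta_0+ru)\|/r\to\|B_\lambda+u\dot G\|$ in probability, uniformly for bounded $u$. Since $(\hat\vartheta-\vartheta_0)/r$ is tight, (iii) follows. ∎

### A.4 Proof of Theorem 4.2

Put $\bar G_n=\mathbb EG_n(\vartheta_0)$.

*Step 1: the random part.* By Lemma A.1, $\|G_n(\vartheta_0)-\bar G_n\|_2=O_P(\tau)$ and
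$$N_n:=-\frac{\langle G_n(\vartheta_0)-\bar G_n,\dot G\rangle}{J\tau}=\frac1{n\tau}\sum_i\big\{\psi(X_i,\varepsilon_i)+\ell(X_i)(M_i-\mathbb EM_i)\big\}+o_P(1).$$
Take two windows inside $[0,1]$ with $(\xi_l-\xi_{l'})/b\to u$. Since $b=o(\sigma)$, the differences $h_j-h_i$ are negligible. Counting the common indices gives, for $s,t>0$,
$$\mathbb P(V_{il}<-\sigma s,\ V_{i'l'}<-\sigma t)\to\exp\{-2c(s^\alpha+t^\alpha)+c(2-|u|)_+\min(s,t)^\alpha\}.$$
By (A.2), $\operatorname{Cov}(V_{il},V_{i'l'})/\sigma^2$ converges to the covariance of this limit law. By Hoeffding's covariance identity, its integral over $u$ is $\gamma$.

Away from the ends of $[0,1]$, the weights are translation invariant and so sum to one in both indices. Hence $\sum_{i'}\operatorname{Cov}(M_i,M_{i'})=nb\sigma^2(\gamma+o(1))$ for all but $O(nb)$ indices $i$. As $\ell$ is continuous,
$$\operatorname{Var}\Big(\frac1n\sum_i\ell(X_i)M_i\Big)=b\sigma^2(v_1+o(1)).$$
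The covariance of $\psi(X_j,\varepsilon_j)$ and $M_i$ vanishes unless $0<|\xi_i-\xi_j|\le2b$. In that case it is at most $C\,\mathbb E|M_i-M_i^{(j)}|\le C\sigma^{1+\alpha}$ in absolute value. The covariance of the two averages is therefore $O(b\sigma^{1+\alpha})=o(1/n)$. So the leading term of $N_n$ has variance tending to one.

Group its summands into consecutive blocks of width $5b$. The block sums are centred and 1-dependent. Their number is of order $1/b$, and their fourth moments are $O(b^2)$ by (A.2). An array with these properties satisfies the central limit theorem (Berk, 1973). Thus $N_n\xrightarrow{d}N(0,1)$.

*Step 2: the bias.* For $3b\le\xi_i\le1-3b$ write $F(T_i(y))=\Phi_y(\varepsilon+d)$. Here $\varepsilon$ and $d$ are the vectors of the $\varepsilon_j$ and of $d_j=h_j-h_i$, over $0<|\xi_j-\xi_i|\le2b$. With rank windows, $\Phi_y$ does not depend on $i$ and is invariant under reversal of the coordinates.

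The threshold $T_i(y)$ is nondecreasing in each $V_{il}$ and commutes with a common shift of these variables. So $\Phi_y$ is Lipschitz in the maximum norm, uniformly in $y\in[-L,0)$. The indices near the ends contribute $O(b\sigma)$, and $\sum_iD_i(s)=0$. Therefore
$$\sup|\bar G_n|\le\sup_{i,y}|\mathbb E\Phi_y(\varepsilon+d)-\mathbb E\Phi_y(\varepsilon)|+Cb\sigma\le Cb.\tag{A.8}$$
Together with Step 1 and (A.7), this proves (ii).

In the setting of (iii), replace $d_j$ by $h'(X_i)(X_j-X_i)$, at a cost of $O(b^2)$. Reversal now changes $d$ to $-d$. With $\Psi(z)=\Phi_y(z+d)-\Phi_y(z)$, it follows that
$$2\{\mathbb E\Phi_y(\varepsilon+d)-\mathbb E\Phi_y(\varepsilon)\}=\mathbb E\Psi(\varepsilon)-\mathbb E\Psi(\varepsilon-d),\qquad |\Psi|\le Cb .$$
Let $t=C_0\sigma(\log n)^{1/\alpha}$, which tends to zero. For large $C_0$, every relevant window contains an error above $-t/2$, except with probability $O(1/n)$. On that event, raising all coordinates below $-t$ to $-t$ changes neither $\Psi(\varepsilon)$ nor $\Psi(\varepsilon-d)$.

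Since $f$ is monotone near zero, the total variation distance between the two censored vectors is at most
$$\sum_j\int_{-t}^\infty|f(z)-f(z+d_j)|\,dz\le Cnb\cdot b\,t^{\alpha-1}\le C(b/\sigma)\log n .$$
The first inequality in (A.8) now gives $\sup|\bar G_n|\le C(b^2\sigma^{-1}\log n+b\sigma)=o(\tau)$. This proves (iii).

*Step 3: the lower bound.* We show that the bias, whatever its size, only shifts the local criterion deterministically. Put $\Delta_\eta=G_n(\vartheta_0+\eta)-G_n(\vartheta_0)$. Let $g_i(y)=\int\bar G_n(y,s)D_i(s)\,ds$ on $[-L,0)$, and $g_i=0$ elsewhere. By (A.8) and Lemma A.1, $|g_i|\le Cb$ and $|yg_i'(y)|=o(1)$ on $(-L,0)$, uniformly in $i$. We have
$$\langle\bar G_n,\Delta_\eta\rangle=-\frac1n\sum_i\int_{e_i}^{e_i(\vartheta)}g_i(y)\,dy .$$

Let $|\eta|\le\tau$. With probability tending to one, only indices with $e_i\ge-2L$ contribute. For these, (A.4) and (A3) give
$$e_i(\vartheta)=e_i+\eta\dot e_i+O(\eta^2|e_i|),\qquad |\dot e_i|\le C|e_i|,$$
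where $\dot e_i$ is the derivative at $\vartheta_0$. If $|e_i+L|>C\tau$, the $i$th integral is therefore $\eta\dot e_ig_i(e_i)+o(\tau^2)$. For the other indices the error of this approximation is $O(b\tau)$. Their expected proportion is $O(\tau)$, by the bound on $\partial_y\bar F_n$. Uniformly in $|\eta|\le\tau$ we obtain
$$\langle\bar G_n,\Delta_\eta\rangle=-\eta\,\Xi_n+o_P(\tau^2),\qquad \Xi_n=\frac1n\sum_i\dot e_ig_i(e_i).$$
By (A.3), $\operatorname{Var}\Xi_n=O(b^3)=o(\tau^2)$.

Put $Z_n=N_n+\mathbb E\Xi_n/(J\tau)$. With Lemma A.2 it follows that, uniformly in $|u|\le1$,
$$\begin{aligned}
\|G_n(\vartheta_0+\tau u)\|_2^2-\|G_n(\vartheta_0)\|_2^2
&=2\langle\bar G_n,\Delta_{\tau u}\rangle+2\langle G_n(\vartheta_0)-\bar G_n,\Delta_{\tau u}\rangle+\|\Delta_{\tau u}\|_2^2\\
&=J\tau^2\{u^2-2uZ_n+o_P(1)\}.
\end{aligned}$$
Fix $\epsilon\in(0,1)$ and suppose $|Z_n|\ge\epsilon>\delta_n$. At $u=\epsilon\operatorname{sgn}Z_n$, the function $u^2-2uZ_n$ is smaller by at least $(\epsilon-\delta_n)^2$ than anywhere on $[-\delta_n,\delta_n]$. Hence
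$$\limsup_n\mathbb P(|\hat\vartheta-\vartheta_0|\le\delta_n\tau)\le\limsup_n\mathbb P(|Z_n|<\epsilon)\le\epsilon .$$
The last inequality holds because $Z_n$ is a deterministic shift of $N_n$, whose cdf converges uniformly to the standard normal cdf. Letting $\epsilon\downarrow0$ proves (i). ∎
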